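# Instance-Optimal Distributed Adaptive Backstepping Control for Vehicular Platoons with Mismatched Disturbances on Undirected Bounded-Degree Topologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study third-order platoons with mismatched disturbances behind a leader of constant acceleration. Song, Welikala, Antsaklis and Lin control such platoons by adaptive backstepping, using topology-dependent gains and two platoon-wide norms. We design a controller that needs neither. It uses exact local measurements, a common clock and one message to each neighbor per sampling period. On every undirected topology of bounded degree, and from every initial condition, its peak synchronization error is at most a constant times the least peak achievable by any centralized controller without disturbances, plus a constant times the size of the disturbance. The constants do not depend on the platoon length. This holds in the Euclidean norm, and in every $\ell_p$ norm if the links between followers have bounded range. On such families the controller is therefore string stable whenever any controller is. We also prove that no fixed linear time-invariant protocol built rationally from the topology matrix has this guarantee. With one hop of communication per period, it cannot be extended to all directed topologies or, in the maximum norm, to all undirected ones.

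## I. Introduction

A platoon controller should keep errors small however many vehicles join, while each vehicle communicates only with its neighbors. The first requirement is usually formalized as $l_2$ weak string stability [2] or disturbance string stability [3].

Disturbance string stability has been established for designs in which every vehicle receives the reference [4], [5]. Without such a broadcast, there are obstructions for linear controllers [6]–[8] and for homogeneous sampled controllers with relative measurements [9]. Even centralized optimal control can degrade with the length [10]. On the positive side, serial consensus gives scalable transient bounds [11], and overshoot has been bounded in terms of the communication range [12]. These results concern worst cases over a set of initial errors or disturbances. They do not say whether a given transient was avoidable.

The closest work is that of Song, Welikala, Antsaklis and Lin [1]. They treat nonlinear third-order vehicles with mismatched disturbances by adaptive backstepping and a vector Lyapunov function. Their Theorem 2 asserts internal stability and $l_2$ weak string stability on undirected topologies. However, their adaptive laws use two norms taken over the whole platoon, and their gains and bounds depend on the spectrum of the topology matrix. They leave the removal of these norms, and the treatment of sampling and delays, to future work.

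We keep the model and error variables of [1] and prove a stronger kind of guarantee. We assume a degree bound and a common clock, and we drop the bounds on the derivatives of the disturbances. Our contributions are as follows.

1. We design one controller that uses no global information about the topology. Its communication is sampled, and each message may be delayed by up to one period.
2. On undirected topologies, its peak error is within a constant factor of the centralized optimum **for each topology and each initial condition**, and its disturbance gain is uniformly bounded (Theorem 1). This holds in $\ell_2$, and in every $\ell_p$ under bounded range.
3. As a complement, we identify the families of topologies, directed or not, on which string stability is possible in these variables (Theorem 2). The criterion shows that the length-independent claim of [1] fails on bidirectional chains.
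4. We show that fixed linear time-invariant protocols in the topology matrix cannot match Theorem 1. We also show that its restrictions on the topology cannot simply be deleted when information travels one hop per period (Theorem 3).

Several ingredients are known. Tracking a distributed estimate of the leader is standard [13], as are the disturbance observers we use [14]. The estimate is updated by Nesterov's iteration [15], whose residual polynomials were identified by Kindermann [16]; see [17] for related gossip schemes. The proof also uses the finite-propagation method of [18] and a splitting familiar from real interpolation [19]. Constant-factor comparisons with an offline optimum appear in competitive control [20], for centralized controllers and quadratic costs. To our knowledge, the guarantee in Theorem 1 is new.

Section II formulates the problem and Section III proves the results. Section IV gives examples, and Section V concludes.

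## II. Background

### A. Notations

We write $|\cdot|_p$ for the $\ell_p$ norm and $\|\cdot\|_p$ for the induced matrix norm. The $L_q$ norm of $t\mapsto|\omega(t)|_p$ is $\|\omega\|_{p,q}$, where $p,q\in[1,\infty]$. The all-ones vector is $\mathbf 1$, the componentwise order is $\preceq$, and $\nabla$ is the backward difference in the index $n$.

Unless stated otherwise, $C$ denotes constants that depend only on the degree bound $h$, the gain $k$, the period $T$ and, where bounded range is used, the range $R$.

### B. Preliminary Definitions

Consider a platoon with error $e$, input $u$ and disturbance $\omega$.

**Definition 1.** A family of controlled platoons is *$(p,q)$-string stable* if for every $\epsilon>0$ there is a $\delta>0$, common to the family, such that $|e(0)|_p<\delta$ and $\|\omega\|_{p,q}<\delta$ imply $\sup_t|e(t)|_p<\epsilon$.

The case $p=q=2$ is the $l_2$ weak string stability of [1], [2].

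**Definition 2.** The *optimal peak* from the initial error $e^0$ is
$$J_p(e^0):=\inf_u\ \sup_{t\ge0}|e(t)|_p,\qquad e(0)=e^0,\quad\omega=0 .$$
The infimum is over all input signals, with no restriction on information or effort. A controller is *instance optimal* on a family if one constant $C_0$ gives $\sup_t|e(t)|_p\le C_0J_p(e(0))$ for every member and every initial state when $\omega=0$.

### C. Problem Formulation

As in [1], follower $i\in\{1,\dots,N\}$ obeys
$$\dot x_i=v_i,\qquad \dot v_i=a_i+d_{vi},\qquad \dot a_i=f_i(v_i,a_i)+g_i(v_i)u_i+d_{ai},\tag{1}$$
with $g_i\neq0$. We absorb the desired distance to the leader into $x_i$, so the goal is $x_i=x_0$. The disturbance $\omega=(d_v,d_a)$ is locally integrable, and $d_v$ is its mismatched part.

**Assumption 1.** The leader has constant acceleration $a_0$. Each follower knows its own $f_i,g_i$ and measures its own state exactly. All vehicles share a clock.

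Let $A_{ij}=1$ if follower $i$ hears follower $j\ne i$, and let $P_i=1$ if it hears the leader. These entries are zero otherwise. Put
$$D:=\operatorname{diag}\Big(P_i+\sum_jA_{ij}\Big),\qquad H:=D-A .$$

**Assumption 2.** Every follower is reachable from the leader and has at most $h$ incoming and $h$ outgoing links.

**Assumption 3.** The links between followers are undirected: $A=A^T$.

A topology has *range $R$* if $A_{ij}=0$ for $|i-j|>R$. This does not restrict the links from the leader.

The error of [1] is $e=(e_x,e_v,e_a)$, where
$$e_x=H(x_0\mathbf 1-x),\qquad e_v=\dot e_x,\qquad e_a=a_0\mathbf 1-a .$$
Since $u$ assigns $\dot e_a$ freely, the undisturbed trajectories are exactly the triples $(e_x,\dot e_x,H^{-1}\ddot e_x)$ with $\ddot e_x$ locally absolutely continuous.

Define
$$\kappa_p:=\|H^{-1}\|_p,\qquad Q:=\tfrac12D^{-1}H,\qquad W:=I-Q .$$
Under Assumption 2, $W$ is substochastic with spectral radius less than one, and
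$$Q^{-1}=\sum_{n\ge0}W^n,\qquad \|H\|_p\le2h,\qquad \|Q^{-1}\|_p\le2h\kappa_p.\tag{2}$$
In particular, $H^{-1}$ has nonnegative entries and $\kappa_p\ge1/(2h)$.

Under Assumption 3, $Q$ is self-adjoint for the inner product $w^TDw'$. Its spectrum lies in $(0,1)$ because, for $w\ne0$,
$$w^T(D\mp A)w=\sum_iP_iw_i^2+\sum_{i<j}A_{ij}(w_i\mp w_j)^2>0.\tag{3}$$

## III. Main Results

### A. The Optimal Peak

**Lemma 1.** Under Assumptions 1 and 2,
$$J_p(e^0)\le C\big(|e_x^0|_p+|e_a^0|_p+\Theta\big).$$
Here $\Theta$ may be $\sqrt{\kappa_p}\,|e_v^0|_p$ or $|H^{-1}e_v^0|_p$. For $p=2$ under Assumption 3, it may also be $|H^{-1/2}e_v^0|_2$. Conversely, some $e^0$ with $|e^0|_p=1$ has $J_p(e^0)\ge\sqrt{\kappa_p/2}$.

*Proof.* Take the trajectory
$$e_x(t)=e_x^0+S(t)e_v^0+\tfrac12t^2\exp(-t)He_a^0,$$
where $S(t)$ is, respectively,
$$\sqrt{\kappa_p}\sin(t/\sqrt{\kappa_p}),\qquad (t+t^2)\exp(-t),\qquad H^{-1/2}\sin(tH^{1/2}).$$
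In each case $S(0)=\ddot S(0)=0$ and $\dot S(0)=I$, so the initial error is $e^0$. The bounds follow from $e_v=\dot e_x$, $e_a=H^{-1}\ddot e_x$ and (2).

For the converse, choose $b$ with $|b|_p=1$ and $|H^{-1}b|_p=\kappa_p$, and let $e^0=(0,b,0)$. An undisturbed trajectory with peak $M$ satisfies
$$H^{-1}e_x(t)=tH^{-1}b+\int_0^t(t-s)e_a(s)\,ds .$$
Hence $t\kappa_p\le\kappa_p|e_x(t)|_p+t^2M/2$. Taking $t=\kappa_p/M$ gives
$$M\ge|e_x(\kappa_p/M)|_p\ge\kappa_p/(2M).\tag{4}$$
This proves the claim. ∎

### B. Distributed Adaptive Backstepping Controller Design

Fix any period $T>0$ and any gain $k>0$.

**Step 1: Reference.** Follower $i$ stores quadratic polynomials $y_i^n(\cdot)$ that estimate the leader's trajectory. It starts from its own free motion:
$$y_i^n(t)=x_i(0)+v_i(0)t+\tfrac12a_i(0)t^2\qquad(n\le0).$$
At time $nT$, $n\ge0$, it sends the three coefficients of
$$m_i^n=y_i^n+\beta_n\nabla y_i^n,\qquad\beta_n=\frac n{n+10}.$$
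The leader sends $m_0^n=x_0(\cdot)$. The messages must arrive by time $(n+1)T$, when follower $i$ sets
$$y_i^{n+1}=\frac12m_i^n+\frac1{2D_{ii}}\Big(P_im_0^n+\sum_jA_{ij}m_j^n\Big).\tag{5}$$

Let $B_0$ be the indicator of $[0,1)$, and let $B_j=B_0*B_{j-1}$ be the cardinal B-splines. They are nonnegative, their integer translates sum to one, and $B_j'(s)=B_{j-1}(s)-B_{j-1}(s-1)$. The reference is
$$r_i(t)=\sum_{n\in\mathbb Z}B_3(t/T-n)\,y_i^n(t).\tag{6}$$
On $[nT,(n+1)T)$ it uses only $y_i^{n-3},\dots,y_i^n$, so it is causal. It is $C^2$ and piecewise polynomial, and it equals $y_i^0$ on $[0,T]$.

**Step 2: Adaptive laws.** Put $z_1=x-r$, $z_2=v-\dot r$ and $z_3=a-\ddot r$. All three vanish at $t=0$. Apply
$$u_i=g_i^{-1}\big(-f_i+r_i^{(3)}+\nu_i\big),\tag{7}$$
with $\nu$ chosen in Step 3. Then $\dot z_1=z_2$, $\dot z_2=z_3+d_v$ and $\dot z_3=\nu+d_a$. Estimate the disturbances by
$$\begin{aligned}\hat d_v&=k(z_2-\zeta_v),&\dot\zeta_v&=z_3+\hat d_v,\\ \hat d_a&=k(z_3-\zeta_a),&\dot\zeta_a&=\nu+\hat d_a,\end{aligned}\tag{8}$$
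with $\zeta_v(0)=\zeta_a(0)=0$. Writing $\tilde d=d-\hat d$, we have $\dot{\hat d}=k\tilde d$ in both channels.

**Step 3: Backstepping.** Define
$$s_1=z_1,\qquad s_2=z_2+kz_1,\qquad s_3=z_3+\hat d_v+kz_2+ks_2,$$
and choose
$$\nu=-ks_3-\hat d_a-2k(z_3+\hat d_v)-k^2z_2.\tag{9}$$
Differentiation gives
$$\dot s_1=-ks_1+s_2,\qquad\dot s_2=-ks_2+s_3+\tilde d_v,\qquad\dot s_3=-ks_3+3k\tilde d_v+\tilde d_a.\tag{10}$$

**Remark 1.** Steps 2 and 3 act vehicle by vehicle, and Step 1 uses only the messages of neighbors. No parameter depends on $N$ or on the spectrum of $H$. A common position frame is not needed either. The weights in (5) and (6) sum to one, so each follower can work in its own odometer frame and convert messages using the initial relative positions of its neighbors.

### C. Stability Analysis

**Theorem 1.** Let Assumptions 1–3 hold and let $q\in[1,\infty]$. Suppose either that $p=2$, or that the topology has range $R$ and $p\in[1,\infty]$. The controller (5)–(9) has the following properties.

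(a) For every initial state of the vehicles and every $t\ge0$,
$$|e(t)|_p\le C\min\Big\{1,\frac{\kappa_p}{(1+t)^2}\Big\}J_p(e(0))+C\|\omega\|_{p,q}.\tag{11}$$
In particular, the controller is instance optimal.

(b) The commanded jerks satisfy $|(f_i+g_iu_i)_{i}|_p\le CJ_p(e(0))+C\|\omega\|_{p,q}$.

(c) The closed loop is internally stable. From arbitrary vehicle and controller states, $e,\hat d_v,\hat d_a$ are bounded if $\omega$ is bounded, and they decay exponentially if $\omega=0$. The rate may depend on the topology.

(d) A disturbance on one follower does not affect the motion of any other. If $|\dot d_{vi}|\le\bar\delta_v$ and $|\dot d_{ai}|\le\bar\delta_a$, then
$$\limsup_{t\to\infty}|x_i-x_0|\le4\bar\delta_v/k^3+\bar\delta_a/k^4 .$$

We prepare the proof with two lemmas. Define polynomials by $\phi_n=1$ for $n\le0$ and
$$\phi_{n+1}(\ell)=(1-\ell)\big(\phi_n(\ell)+\beta_n\nabla\phi_n(\ell)\big),\qquad n\ge0.\tag{12}$$
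Write $\bar n:=n+10$. The first lemma is a case of the estimates in [16]. We include an elementary proof.

**Lemma 2.** For $n\ge0$, $0<\ell<1$ and $j\in\{0,\dots,5\}$,
$$(\bar n^2\ell)^{j/2}|\phi_n(\ell)|\le10^j .$$

*Proof.* Let $\gamma=\sqrt{1-\ell}=\cos\vartheta$ and $G(z)=(1-2\gamma z+z^2)^{-5}=\sum_nG_nz^n$. Comparing coefficients in $(1-2\gamma z+z^2)G'=10(\gamma-z)G$ gives
$$(n+1)G_{n+1}=(2n+10)\gamma G_n-(n+9)G_{n-1}.$$
Thus $\psi_n:=G_n/\binom{n+9}{n}$ satisfies $\psi_0=1$, $\psi_1=\gamma$ and
$$\psi_{n+1}=(1+\beta_n)\gamma\psi_n-\beta_n\psi_{n-1}.\tag{13}$$
Comparison with (12) shows that $\phi_n=\gamma^n\psi_n$.

The coefficients of $(1-2\gamma z+z^2)^{-1}$ are $\sin((n+1)\vartheta)/\sin\vartheta$. In absolute value they are at most $n+1$, and also at most $\ell^{-1/2}$. Use the second bound in $j$ factors of $G$ and the first in the remaining factors. Then $|G_n|$ is at most the $n$th coefficient of $\ell^{-j/2}(1-z)^{-(10-j)}$. Therefore
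$$\ell^{j/2}|\psi_n|\le\frac{\binom{n+9-j}{n}}{\binom{n+9}{n}}=\prod_{i=0}^{j-1}\frac{9-i}{n+9-i}\le\Big(\frac{10}{\bar n}\Big)^j.\qquad∎$$

**Lemma 3.** Under the hypotheses of Theorem 1, for $n\ge-4$, $l\in\{0,1,2\}$ and $j\in\{1,2\}$,
$$\|Q^l\phi_n(Q)\|_p\le C\bar n^{-2l},\tag{14}$$
$$\|Q^{l-1}\nabla^j\phi_n(Q)\|_p\le C\bar n^{\,2-2l-j}.\tag{15}$$

*Proof.* Both bounds are immediate for $n\le0$. For $n>0$, put $\Psi(\ell)=(\bar n^2\ell)^l\phi_n(\ell)$. By Lemma 2, $(1+\bar n^2\ell)\Psi(\ell)^2\le C$ on $(0,1)$. Since $Q$ is self-adjoint for $D$ and $1\le D_{ii}\le h$, every $w=\Psi(Q)b$ satisfies
$$|w|_2^2+\bar n^2w^THw\le C|b|_2^2.\tag{16}$$
This proves (14) for $p=2$.

Now let the range be $R$. Fix a follower $i$, set $w_0=0$, and take a shortest path from $i$ to the leader. Among its first $\bar n$ nodes there is a node $i'$ with $w_{i'}^2\le|w|_2^2/\bar n$. Indeed, either the leader is among these nodes, or they are $\bar n$ distinct followers. By (3) and the Cauchy–Schwarz inequality, $(w_i-w_{i'})^2\le\bar n\,w^THw$. Hence (16) gives
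$$w_i^2\le\frac2{\bar n}\big(|w|_2^2+\bar n^2w^THw\big)\le\frac C{\bar n}|b|_2^2.$$

The degree of $\Psi$ is at most $\bar n$. So $w_i$ is unchanged if we set to zero all entries of $b$ whose index differs from $i$ by more than $R\bar n$. The truncated vector has squared Euclidean norm at most $(2R\bar n+1)|b|_\infty^2$. It follows that $\|\Psi(Q)\|_\infty\le C$. The identity $\Psi(Q)^T=D\Psi(Q)D^{-1}$ gives the same bound for $p=1$. The Riesz–Thorin theorem then gives (14) for all $p$.

For (15), let $\chi_n=\phi_n+\beta_n\nabla\phi_n$ for $n\ge0$. By (14), $\|Q^l\chi_n(Q)\|_p\le C\bar n^{-2l}$. By (12),
$$\nabla\phi_{n+1}=\beta_n\nabla\phi_n-\ell\chi_n,\qquad\nabla^2\phi_{n+1}=-\frac{10}{\bar n}\nabla\phi_n-\ell\chi_n.\tag{17}$$
Put $\alpha_n=\|Q^{l-1}\nabla\phi_n(Q)\|_p$. Since $\beta_n=1-10/\bar n\le(1-1/\bar n)^{2l}$, the first identity yields
$$\bar n^{2l}\alpha_{n+1}\le(\bar n-1)^{2l}\alpha_n+C.$$
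Summing from $\alpha_0=0$ proves (15) for $j=1$. The second identity in (17) then proves it for $j=2$. ∎

*Proof of Theorem 1.* Let
$$X(t):=x_0(t)\mathbf 1-y^0(t)=H^{-1}e_x(0)+tH^{-1}e_v(0)+\tfrac12t^2e_a(0).$$
By (5) and (12), $x_0\mathbf 1-y^n=\phi_n(Q)X$. The reference error is therefore
$$\xi:=x_0\mathbf 1-r=\Phi X,\qquad\Phi(t):=\sum_nB_3(t/T-n)\phi_n(Q),$$
and
$$e=(H\xi,H\dot\xi,\ddot\xi)-(Hz_1,Hz_2,z_3).\tag{18}$$
We estimate the two terms separately.

*The tracking error.* Following the approach of [1], take the vector Lyapunov function
$$V=\big(|s_1|_p,|s_2|_p,|s_3|_p,|\hat d_v|_p,|\hat d_a|_p\big)^T.$$
By (8) and (10), almost everywhere,
$$\dot V\preceq\Gamma V+\begin{bmatrix}0\\1\\3k+1\\k\\k\end{bmatrix}|\omega|_p,\qquad
\Gamma=\begin{bmatrix}-k&1&0&0&0\\0&-k&1&1&0\\0&0&-k&3k&1\\0&0&0&-k&0\\0&0&0&0&-k\end{bmatrix}.$$
The matrix $\Gamma$ is Metzler, is Hurwitz for every $k>0$, and does not involve the topology. The comparison principle and Hölder's inequality give
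$$|V(t)|_1\le C\exp(-kt/2)|V(0)|_1+C\|\omega\|_{p,q}.\tag{19}$$
Our initialization has $V(0)=0$. Hence $z_1,z_2,z_3$ and $\nu$ are bounded in $\ell_p$ by $C\|\omega\|_{p,q}$.

*What an optimal trajectory reveals about $X$.* Fix $M>J_p(e(0))$ and an undisturbed trajectory $e^*$ from $e(0)$ with peak at most $M$. Taylor's formula for $H^{-1}e_x^*$ gives
$$X(t)=H^{-1}e_x^*(t)+\int_0^t(t-s)\big(e_a(0)-e_a^*(s)\big)\,ds.\tag{20}$$
The integral has norm at most $t^2M$. Put $\tau=1+t$. Since $X$ is quadratic,
$$\dot X(t)=\frac{X(t+\tau)-X(t)}\tau-\frac\tau2e_a(0),\qquad\ddot X=e_a(0).$$
Apply (20) at $t$ and $t+\tau$, and use $H^{-1}=Q^{-1}(2D)^{-1}$. For $j=0,1,2$ we obtain a splitting
$$X^{(j)}(t)=Q^{-1}b_j+c_j,\qquad|b_j|_p\le CM\tau^{-j},\qquad|c_j|_p\le CM\tau^{2-j},\tag{21}$$
with $b_2=0$. The trajectory $e^*$ enters only the analysis. The controller does not compute it.

*The reference error.* Summation by parts gives, for $j\le2$,
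$$\Phi^{(j)}(t)=T^{-j}\sum_nB_{3-j}(t/T-n)\nabla^j\phi_n(Q).$$
In every contributing term, $\bar n$ is comparable to $\tau$. By Lemma 3, for $l\in\{0,1,2\}$,
$$\|Q^l\Phi^{(j)}\|_p\le C\tau^{-2l}\qquad(j=0,1),\tag{22}$$
$$\|Q^{l-1}\Phi^{(j)}\|_p\le C\tau^{2-2l-j}\qquad(j=1,2).\tag{23}$$

Let $l\in\{0,1\}$. The vectors $Q^{l+1}\xi$ and $Q^{l+1}\dot\xi$ are sums of terms
$$Q^{l+1}\Phi^{(i)}X^{(j)}=Q^l\Phi^{(i)}b_j+Q^{l+1}\Phi^{(i)}c_j,\qquad i+j\le1.$$
By (21) and (22), each has norm at most $CM\tau^{-2l}$.

Next, $\ddot\xi=\Phi\ddot X+2\dot\Phi\dot X+\ddot\Phi X$. By (22), $|Q^l\Phi\ddot X|_p\le CM\tau^{-2l}$. For $i=1,2$, (21) and (23) give
$$\begin{aligned}|Q^l\Phi^{(i)}X^{(2-i)}|_p&\le|Q^{l-1}\Phi^{(i)}b_{2-i}|_p+|Q^l\Phi^{(i)}c_{2-i}|_p\\&\le CM\big(\tau^{2-2l-i}\tau^{i-2}+\tau^{-2l-i}\tau^i\big)\le CM\tau^{-2l}.\end{aligned}$$

Thus each $w\in\{Q\xi,Q\dot\xi,\ddot\xi\}$ satisfies $|w|_p\le CM$ and $|Qw|_p\le CM\tau^{-2}$. By (2), the second bound implies $|w|_p\le CM\kappa_p\tau^{-2}$. Now use $H=2DQ$, (18) and (19), and let $M$ decrease to $J_p(e(0))$. This proves (a).

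*Part (b).* The commanded jerk is $-\xi^{(3)}+\nu$. On each sampling interval, $\ddot\xi$ is a polynomial of degree at most three. Markov's inequality, applied to linear functionals of $\ddot\xi$, gives $|\xi^{(3)}|_p\le18T^{-1}\sup_t|\ddot\xi|_p$. Both terms have already been bounded.

*Part (c).* In an eigendirection of $Q$ with eigenvalue $\ell=1-\gamma^2$, each coefficient of $x_0\mathbf 1-y^n$ has the form $\gamma^n\psi_n$, where $\psi_n$ solves (13). The positive definite form $E_n=\psi_n^2-2\gamma\psi_n\psi_{n-1}+\psi_{n-1}^2$ satisfies
$$E_{n+1}=\ell\psi_n^2+\beta_n^2(\gamma\psi_n-\psi_{n-1})^2\le\ell\psi_n^2+(\gamma\psi_n-\psi_{n-1})^2=E_n.$$
So the coefficients decay geometrically from any initial values and any starting index. Evaluating the polynomials costs only a factor quadratic in the elapsed time. Hence $\xi,\dot\xi,\ddot\xi$ decay exponentially, and (18) and (19) give (c).

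*Part (d).* The references do not depend on $\omega$, and (7)–(9) act componentwise. This proves the first assertion. From $\dot{\tilde d}=-k\tilde d+\dot d$ we get $\limsup|\tilde d_{vi}|\le\bar\delta_v/k$ and $\limsup|\tilde d_{ai}|\le\bar\delta_a/k$. The equations (10), taken in reverse order, then give
$$\limsup|s_{3i}|\le\frac{3\bar\delta_v}k+\frac{\bar\delta_a}{k^2},\quad\limsup|s_{2i}|\le\frac{4\bar\delta_v}{k^2}+\frac{\bar\delta_a}{k^3},\quad\limsup|s_{1i}|\le\frac{4\bar\delta_v}{k^3}+\frac{\bar\delta_a}{k^4}.$$
Since $x_i-x_0=s_{1i}-\xi_i$ and $\xi_i\to0$, the proof is complete. ∎

**Remark 2.** The time scale $\sqrt{\kappa_p}$ in (11) is the best possible among instance-optimal controllers. For the initial error used in (4), such a controller has a peak $M$ of order $\sqrt{\kappa_p}$. By (4), its error is still of that order at time $\kappa_p/M$, which is also of order $\sqrt{\kappa_p}$.

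We now return to Definition 1 and allow directed links.

**Theorem 2.** Consider a family of platoons satisfying Assumptions 1 and 2 with a common $h$. Some choice of controllers makes it $(p,q)$-string stable if and only if $\sup\kappa_p<\infty$ over the family. In that case, (5)–(9) with $\beta_n$ replaced by $0$ is $(p,q)$-string stable. The unmodified controller is also $(p,q)$-string stable if the hypotheses of Theorem 1 hold, with a common $R$ when $p\ne2$.

*Proof.* Let $\delta$ correspond to $\epsilon=1$ in Definition 1. Since $J_p$ is homogeneous, Lemma 1 gives $(\delta/2)\sqrt{\kappa_p/2}\le1$ throughout the family. This proves necessity. The last assertion follows from (11) and Lemma 1.

Now let $\beta_n=0$, so that $\phi_n(Q)=W^n$, and put $K=2h\sup\kappa_p\ge1$. For complex $|z|\ge1$, the entries of $(zI-W)^{-1}$ are bounded in modulus by those of $Q^{-1}$. Hence $\|(zI-W)^{-1}\|_p\le K$. A Neumann series extends this, with the bound $2K$, to $|z|\ge\theta:=1-1/(2K)$. Cauchy's formula then gives $\|W^n\|_p\le2K\theta^{n+1}$.

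It follows that, for $j\le2$,
$$\|\Phi^{(j)}(t)\|_p\le C_K\theta^{t/T},\qquad|X^{(j)}(t)|_p\le C_K(1+t)^2|e(0)|_p,$$
where $C_K$ depends only on $K,h,T$. Equations (18) and (19) do not use Assumption 3, and they complete the proof. ∎

### D. Limits of Instance Optimality

The *bidirectional chain* has $A_{ij}=1$ exactly when $|i-j|=1$, and only follower 1 hears the leader. Its matrix $H$ has the eigenvalues
$$4\sin^2\frac{(2j-1)\pi}{4N+2},\qquad j=1,\dots,N.\tag{24}$$

Call a controller a *fixed linear protocol* if its undisturbed closed loop has the form $\dot\eta=\mathcal A(H)\eta$, $\eta(0)=\mathcal B(H)e(0)$, with $e$ a subvector of $\eta$. Here $\mathcal A$ and $\mathcal B$ are fixed finite matrices of real rational functions without poles in $(0,4)$. This includes consensus laws with integral action, linear distributed observers and serial consensus, when they are built from $H$ with fixed gains.

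Say that a controller has *finite speed* if, for $\omega=0$, the motion of follower $i$ on $[0,nT]$ depends only on the topology and on the initial states of the vehicles that reach $i$ through at most $n$ links. Our controller has finite speed.

**Theorem 3.** Under Assumption 1:

(i) No fixed linear protocol is instance optimal for $p=2$ on the bidirectional chains.

(ii) No finite-speed controller is instance optimal for $p=2$ on the predecessor-following chains.

(iii) No finite-speed controller is instance optimal for $p=\infty$ on all topologies that satisfy Assumptions 2 and 3 with $h=3$.

*Proof.* (i) Suppose that such a protocol exists. In this part, constants may depend on it. Let $b$ be a unit eigenvector of a chain with eigenvalue $\mu^2$. The response to $(0,b,0)$ can be written as
$$e_x=\mu^{-1}Y_\mu(\mu t)b,\qquad e_a=\mu^{-1}Y_\mu''(\mu t)b,\qquad Y_\mu(0)=0,\quad Y_\mu'(0)=1.$$
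Lemma 1 gives $J_2\le C/\mu$, so $|Y_\mu|$ and $|Y_\mu''|$ are bounded uniformly in $\mu$.

The Laplace transform of $Y_\mu$ is $\mu^2F(\mu s,\mu^2)$ for a fixed rational function $F$. Outside a finite set of $s$,
$$\mu^2F(\mu s,\mu^2)=\mu^\alpha\big(F_0(s)+O(\mu)\big)$$
for some integer $\alpha$ and some nonzero rational function $F_0$.

By the Arzelà–Ascoli theorem, every sequence of these $\mu$ tending to zero has a subsequence along which $Y_\mu$ converges locally in $C^1$. The limit $Y$ is bounded and has $Y'(0)=1$. By dominated convergence, the transforms converge on $\operatorname{Re}s>0$ to the nonzero transform of $Y$. Therefore $\alpha=0$ and $Y$ has transform $F_0$. In particular, the limit does not depend on the subsequence.

The expression $\mu^2F(\mu s,\mu^2)$ is invariant under $(\mu,s)\mapsto(-\mu,-s)$, so $F_0$ is even. It has no poles with $\operatorname{Re}s>0$, and hence all its poles are imaginary. Being bounded, $Y$ is then a nonzero trigonometric sum. Let $\sigma>0$ be its mean square.

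Fix $K\in\mathbb N$. For large $N$, (24) provides orthonormal eigenvectors $b_1,\dots,b_K$ with eigenvalues $\mu_l^2$, where
$$\mu_l=2\sin\frac{3^l\pi}{4N+2},\qquad\mu_{l+1}\ge2\mu_l.$$
Take $e^0=(0,\sum_l\mu_lb_l,0)$. At $t=(2N+1)s/\pi$, the protocol gives
$$|e_x(t)|_2^2=\sum_lY_{\mu_l}(\mu_lt)^2\longrightarrow\sum_lY(3^ls)^2\qquad(N\to\infty).$$
The limit has mean $K\sigma$ in $s$. So the peak is at least $\sqrt{K\sigma}/2$ for large $N$.

On the other hand, let $Z$ be smooth, with $Z(s)=s$ near $0$ and $Z(s)=0$ for $s\ge1$. The trajectory $e_x^*=\sum_lZ(\mu_lt)b_l$ starts from $e^0$ and has
$$e_v^*=\sum_l\mu_lZ'(\mu_lt)b_l,\qquad e_a^*=\sum_lZ''(\mu_lt)b_l.$$
We have $|Z(s)|+|Z''(s)|\le Cs$ on $[0,1]$. Also $\sum_{\mu_lt\le1}(\mu_lt)^2\le4/3$ and $\sum_l\mu_l^2\le16/3$. Thus $J_2(e^0)\le C$ independently of $K$, a contradiction.

(ii) and (iii). Let $\rho_j$ be the distance from the leader to vehicle $j$, and suppose that $\rho_i=2n$ for some follower $i$. If all vehicles start at rest in formation, then $J_p=0$, and an instance-optimal controller keeps them at rest.

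Now change only the initial velocities, to $v_j=\max\{n-\rho_j,0\}$, including $v_0=n$. Every vehicle that reaches $i$ through at most $n$ links has the same initial state as before. So $i$ stays at rest until time $nT$, and
$$\big(H^{-1}e_x(nT)\big)_i=n^2T.\tag{25}$$

For the predecessor-following chain with $N=2n$, the matrix $H^{-1}$ is lower triangular with unit entries. Then (25) gives $|e_x(nT)|_2\ge n^2T/\sqrt{2n}$. However, $\kappa_2\le2n$ and $|e(0)|_2=\sqrt n$, so $J_2\le Cn$ by Lemma 1. The ratio is unbounded, which proves (ii).

For (iii), take the complete binary tree with $2n$ levels in which exactly the leaves hear the leader, and let $i$ be its root. The vector $w_j=\rho_j+1$ satisfies $Hw\succeq\mathbf 1$, so $\kappa_\infty\le2n+1$. Then (25) gives $|e_x(nT)|_\infty\ge n^2T/(2n+1)$. However, $|e(0)|_\infty\le3$, so $J_\infty\le C\sqrt n$. The ratio is again unbounded. ∎

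## IV. Analytical Examples

We evaluate the results on the two topologies simulated in [1]. Both have range one, so Theorem 1 applies for every $p$.

**Bidirectional-leader topology.** Here $H\mathbf 1=\mathbf 1$, so $\kappa_p=1$. The controller is $(p,q)$-string stable for all $p$ and $q$. For $p=q=2$, this gives the conclusion of [1, Theorem 2] without the platoon-wide norms.

**Bidirectional topology.** Here $(H^{-1}\mathbf 1)_i=i(2N+1-i)/2$. Together with (24) and $\kappa_2\le\kappa_p\le\kappa_\infty$, this shows that $\kappa_p$ has order $N^2$. By Theorem 2, no controller is string stable on this family. The assumptions of [1, Theorem 2] admit it, so that theorem cannot hold there with thresholds independent of $N$.

The unavoidable worst-case amplification has order $N$. Our controller attains it and settles on a time scale of order $N$. It does much better whenever the initial condition allows. For example, (11) and Lemma 1 give
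$$\sup_t|e(t)|_\infty\le C\big(|e_x(0)|_\infty+|v(0)-v_0(0)\mathbf 1|_\infty+|e_a(0)|_\infty+\|\omega\|_{\infty,\infty}\big)$$
for every $N$.

**A maneuvering leader.** The leader simulated in [1] has piecewise constant acceleration. Suppose that $a_0$ jumps by $\Delta_j$ at sampling instants $t_j>0$. For each jump, run another copy of Step 1 with time origin $t_j$, zero initial polynomials and leader message $\frac12\Delta_j(t-t_j)^2$. Add the resulting references.

Each copy contributes the reference error of the initial condition $(0,0,\Delta_j\mathbf 1)$. By Lemma 1 and the proof of Theorem 1, (11) remains valid with the additional term $CN^{1/p}\sum_j|\Delta_j|$. For $p=\infty$ this term is independent of $N$. The memory and message length grow with the number of jumps.

## V. Conclusion

For a leader of constant acceleration and undirected topologies of bounded degree, one distributed adaptive backstepping controller comes within a constant factor of the best centralized peak error from every initial condition. Its disturbance gain is uniformly bounded. This holds in $\ell_2$, and in every $\ell_p$ under bounded range.

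The constants from our proofs are large and have not been optimized. The guarantees concern the synchronization errors of [1], and they do not cover collision avoidance, actuator saturation or measurement noise. We leave open the case $1<p<\infty$, $p\ne2$, without bounded range, as well as general leader maneuvers with bounded memory.
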